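\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Range and Minimum Time for Identifying Gaussian Scalar Fields with Mobile Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile sensors with exactly known positions measure a field in $\mathbb{R}^n$, $n\ge2$, which is a sum of arbitrarily many isotropic Gaussian kernels. The centres have a fixed positive separation, however small, and the widths lie between fixed positive bounds. The weights, centres, widths and number of kernels may all be unknown. Suppose that every admissible centre is within $R$ widths of a point where some sensor performs a small, field-independent dither. We prove that the measurements then determine all the parameters with a global Lipschitz constant $e^{(1+o(1))R^2}$ as $R\to\infty$, independently of the number of kernels. Errors in centres and widths are scaled by the weights. The exponent is optimal for surveys of duration $e^{o(R^2)}$, even for detecting one isolated kernel. We deduce that the least total time in which speed-limited sensors can reach the excitation level $e^{-2R^2}$ is the optimal length in a travelling salesman problem with neighbourhoods, up to a factor $1+o(1)$ and an additive $o(R)$ per sensor. Trajectories made of long straight legs can be slower by an unbounded factor.
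\end{abstract}

\section{Introduction}
\label{sec:intro}

Networks of mobile sensors are used to map quantities such as temperature, pollution and radiation. A common model writes the field as a weighted sum of Gaussian radial basis functions (RBFs). In \cite{schwager}, the weights are adapted during a coverage task, and they converge if a Gram matrix accumulated along the trajectories is positive definite. In \cite{source}, Abdul Razak, Sukumar and Chung enforce this condition by sending a sensor through every centre, or through a small neighbourhood of it. When the centres are known only approximately, they obtain convergence to an error ball. Their argument uses Micchelli's theorem \cite{micchelli}, which applies to kernels of a common width. This leaves a basic design question: how close to the centres must the sensors come, and how long must they travel, to identify the field with a given sensitivity to noise?

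Excitation results in adaptive control also rely on visiting the centres. In \cite{gorinevsky,kurdila}, persistency of excitation is proved for inputs that keep returning to a neighbourhood of each centre. In \cite{wang,zheng}, excitation is established and quantified for the kernels close to a recurrent orbit. In \cite{yuan}, recurrence is replaced by a finite-time condition, which again concerns only the nearby kernels. The centres and widths are known in all of these works.

Travel cost has been studied in sampling theory and robotics. In \cite{grochenig}, short sampling trajectories for bandlimited fields are investigated. In \cite{romero}, parallel lines of irrational slope are shown to sample the span of the integer shifts of a planar Gaussian at any spacing. That proof uses compactness and does not give the size of the stability constant. In \cite{suryan,dutta}, approximation algorithms are given for tours in Gaussian random fields. Unknown centres and unequal widths are treated in the literature on Gaussian mixtures, using data from the whole space. There the constants depend on the number of components \cite{moitra,nguyen}, or the separation must grow with it \cite{zhang}.

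In this paper we answer the design question to leading order, for isotropic Gaussians with separated centres and widths between fixed positive bounds. We measure distance to a centre in units of its width. The quality of a survey is its \emph{excitation level} $\lambda$. For known kernels this is the least eigenvalue of the Gram matrix. In general, $\lambda^{-1/2}$ is the global Lipschitz constant of the map from measurements to parameters, with errors in centres and widths scaled by the weights. Let $n\ge2$, $\gamma=1/(11n^2)$, and let $R$ be large. The following results hold uniformly in the number of kernels.

\begin{itemize}
\item If every admissible centre is within $R$ widths of a point where a prescribed small dither is performed, then $\lambda\ge\exp(-2R^2-R^{2-\gamma})$. Any survey of total time $T$ that stays $R$ widths from one admissible centre has $\lambda\le Te^{-2R^2}$ (Theorem~\ref{thm:level}). Thus a kernel hidden among any number of unknown overlapping kernels can be identified from asymptotically as far away as it could be detected alone.
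\item Let $\Pi(R)$ be the least total length of $N$ curves that come within $R$ widths of every admissible centre. For $N$ sensors of speed at most one, with free starting points, the least total time needed for $\lambda\ge e^{-2R^2}$ is $\Pi(R)+O\bigl(R^{-\gamma/5}(\Pi(R)+NR)\bigr)$ (Theorem~\ref{thm:time}).
\end{itemize}

The difficulty is cancellation. On the order of $R^n$ kernels can be in range of one dither. Estimates of Tur\'an--Nazarov type \cite{nazarov} lose a constant factor per term, which would change the exponent for $n=2$ and overwhelm it for $n\ge3$. For a common width, one can pass to imaginary arguments and separate the terms by Fourier averaging, as in Ingham's method \cite{ingham}. Unequal widths make the terms grow at different rates in those directions. We use complex circles on which every isotropic Gaussian has constant modulus, and find one circle on which a dominant term can be separated from the rest. The return to real measurements uses two known tools: polynomial extrapolation of analytic functions (see, e.g., \cite{demanet}) and exact quadrature on Lissajous curves \cite{bos}. The forms needed here are proved below.

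Section~\ref{sec:problem} states the problem. Section~\ref{sec:single} determines what one sensor learns from one dither, and Section~\ref{sec:network} proves the two main theorems for a network. Section~\ref{sec:centres} specializes them to known and unknown centres. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Statement}
\label{sec:problem}

For $z,w\in\mathbb{C}^n$, we write $z\cdot w=\sum_l z_lw_l$, without conjugation, and $\|z\|$ for the Hermitian norm. Fix $n\ge2$, $h>0$ and $0<\sigma_-\le\sigma_+$. The letter $C$ denotes positive constants that depend only on $n,h,\sigma_\pm$. \emph{Throughout, $R\ge R_0$}, where $R_0$ is sufficiently large and depends only on the same quantities. We set
\[
\varepsilon=\frac1{10n^2},\qquad \gamma=\frac1{11n^2}.
\]
The kernel with parameter $\theta=(c,\sigma)$ is
\[
g_\theta(z)=\exp\bigl(-(z-c)\cdot(z-c)/\sigma^2\bigr).
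\]

\begin{assumption}
A nonempty bounded set $\Theta\subset\mathbb{R}^n\times[\sigma_-,\sigma_+]$ of admissible parameters is given. The field belongs to the class $\mathcal F(\Theta)$ of finite sums
\[
\phi=\sum_{j=1}^p a_jg_{\theta_j},\qquad p\ge0,\quad a_j\in\mathbb{R},\quad \theta_j\in\Theta,\quad \|c_j-c_k\|\ge h\ \ (j\ne k).
\]
\end{assumption}

\begin{assumption}
There are $N$ sensors. They start at freely chosen points, move in $\mathbb{R}^n$ with speed at most one, and know their positions exactly.
\end{assumption}

A \emph{survey} $X$ is a choice of such trajectories $x_i:[0,T_i]\to\mathbb{R}^n$, made independently of the field. Its total time is $T=\sum_iT_i$, and we put
\[
\|f\|_X^2=\sum_{i=1}^N\int_0^{T_i}|f(x_i(t))|^2dt .
\]

To compare two fields $\phi,\phi'\in\mathcal F(\Theta)$, we \emph{match} a term $ag_\theta$ of $\phi$ with a term $a'g_{\theta'}$ of $\phi'$ if $\|c-c'\|<h/2$. By separation, each term has at most one match. The error of a matched pair is
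\begin{equation}
|a-a'|+\min(|a|,|a'|)\,\Delta,\qquad \Delta=\|c-c'\|+|\sigma-\sigma'|.
\label{eq:pair}
\end{equation}
The error of an unmatched term is the modulus of its weight. Let $E(\phi,\phi')$ be the Euclidean norm of the list of all these errors. The \emph{excitation level} of the survey is
\[
\lambda(X)=\inf\left\{\frac{\|\phi-\phi'\|_X^2}{E(\phi,\phi')^2}:\ \phi,\phi'\in\mathcal F(\Theta),\ E(\phi,\phi')>0\right\}.
\]
Comparing a single kernel with the zero field gives
\begin{equation}
\lambda(X)\le\|g_\theta\|_X^2\qquad\text{for every }\theta\in\Theta .
\label{eq:single}
\end{equation}
The problem is to decide how nearly \eqref{eq:single} can be attained, and in how much time.

Let $\rho=R^{-2n}$ and $D=\lceil R^2\rceil$. The \emph{$R$-dither at $y$} is the closed motion $y+\delta(t)$, where
\[
\delta(t)=\rho\bigl(\cos Rt,\ \cos DRt,\ \dots,\ \cos D^{n-1}Rt\bigr),\qquad 0\le t\le 2\pi/R .
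\]
Its speed is at most $2\rho RD^{n-1}\le C/R\le1$. We write $\langle f\rangle_y$ for the root mean square of $f(y+\delta(t))$ over this time interval. The first lemma uses the Lissajous quadrature idea of \cite{bos}.

\begin{lemma}
\label{lem:dither}
If $P$ is a polynomial of total degree at most $d<D/2$, then
\[
|P(z)|\le(2d+2)^{n/2}\,(1+2\|z\|/\rho)^d\,\langle P\rangle_0,\qquad z\in\mathbb{C}^n .
\]
\end{lemma}
\begin{proof}
Expand $P(z)=\sum_{|\alpha|\le d}P_\alpha\prod_l\mathsf T_{\alpha_l}(z_l/\rho)$ in Chebyshev polynomials. On the dither, the basis functions are $\prod_l\cos(\alpha_lD^{l-1}Rt)$. A product of two of them is a combination of exponentials $\exp(iRt\sum_lk_lD^{l-1})$ with $|k_l|\le2d<D$. Such an exponential has mean zero unless every $k_l$ vanishes. The means are therefore the same as for $n$ independent uniform angles. Hence the basis functions are orthogonal, and $\langle P\rangle_0^2\ge2^{-n}\sum|P_\alpha|^2$.

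The three-term recurrence gives $|\mathsf T_k(w)|\le(1+2|w|)^k$. There are at most $(d+1)^n$ coefficients, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

For $\kappa\ge1$, let $\mu_\kappa$ be the probability measure on $[-\pi,\pi]$ with density proportional to $e^{\kappa\cos t}$.

\begin{lemma}
\label{lem:average}
Let $v_1,v_2\in\mathbb{R}^n$ be orthonormal and $\omega(t)=v_1\cos t+v_2\sin t$. Suppose that $\zeta\in\mathbb{R}^n$ satisfies $\|\zeta\|\ge\kappa$ and $|\zeta\cdot v_2|\ge b\|\zeta\|$, with $b>0$. If $A$ is $2\pi$-periodic and holomorphic near the strip $|\operatorname{Im}t|\le1$, then
\[
\left|\int A(t)e^{i\zeta\cdot\omega(t)}d\mu_\kappa(t)\right|\le C\sqrt\kappa\,e^{-\kappa b^2/4}\sup_{|\operatorname{Im}t|\le1}|A(t)| .
\]
\end{lemma}
\begin{proof}
Put $\zeta_l=\zeta\cdot v_l$ and $w=\kappa\zeta_2/(\kappa^2+\|\zeta\|^2)$. Since $|w|\le1/2$, we have $w=\tanh t_0$ with $|t_0|<1$. By periodicity, the contour can be moved to $\operatorname{Im}t=t_0$. There the real part of $\kappa\cos t+i\zeta\cdot\omega(t)$ is
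\[
(\kappa\cosh t_0-\zeta_2\sinh t_0)\cos(\operatorname{Re}t)+\zeta_1\sinh t_0\,\sin(\operatorname{Re}t).
\]
Its square is at most
\[
\frac{\kappa^2-2\kappa\zeta_2w+\|\zeta\|^2w^2}{1-w^2}
=\kappa^2-\frac{\kappa^2\zeta_2^2}{(\kappa^2+\|\zeta\|^2)(1-w^2)}
\le\kappa^2\Bigl(1-\frac{b^2}2\Bigr).
\]
The real part is thus at most $\kappa(1-b^2/4)$. The normalizing integral of $\mu_\kappa$ is at least $2\kappa^{-1/2}e^{\kappa-1/2}$, and the bound follows.
\end{proof}

\section{Single Mobile Robot Sensor}
\label{sec:single}

In this section we fix $\phi,\phi'\in\mathcal F(\Theta)$ and show that the nearby terms of $\phi-\phi'$ cannot cancel on one dither by more than a factor $e^{-o(R^2)}$.

\subsection{Grouping the terms}

Call a matched pair \emph{tight} if $\Delta\le R^{-3}$. We divide the difference into \emph{blocks},
\[
\phi-\phi'=\sum_kH_kg_k .
\]
Each block has a base kernel $g_k$ with parameter $(c_k,\sigma_k)\in\Theta$, and a size $m_k$.
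\begin{itemize}
\item A tight pair $ag_\theta-a'g_{\theta'}$ is one block. Here $g_k=g_\theta$, $H_k=a-a'g_{\theta'}/g_\theta$, and $m_k$ is the error \eqref{eq:pair}. Note that $|a'|\Delta\le m_k$.
\item Every other term is a \emph{single} block. Here $g_k$ is its kernel, $H_k$ is its constant coefficient in $\phi-\phi'$, and $m_k=|H_k|$.
\end{itemize}
Blocks of size zero vanish identically and are discarded. Every matched pair has $\Delta\le C$, so
\begin{equation}
E(\phi,\phi')^2\le C\sum_km_k^2 .
\label{eq:sizes}
\end{equation}

The base centres come from two $h$-separated sets, so a ball of radius $r\ge1$ contains at most $Cr^n$ of them. If $k\neq j$ and $\|c_k-c_j\|<h/2$, we call $k$ the \emph{neighbour} of $j$. In that case the two base kernels are matched to each other but lie in different blocks. Hence the neighbour is unique, both blocks are single, and their parameters have $\Delta>R^{-3}$.

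For a dither at $y$, define
\[
J_y=\{k:\|c_k-y\|\le3\sigma_+R\},\qquad F_y=\sum_{k\in J_y}H_kg_k .
\]
Translate $y$ to the origin, write $J=J_0$ and $F=F_0$, and assume that $J$ is nonempty. Then $|J|\le CR^n$. For a tight pair in $J$ and $\|z\|\le R$, the exponents of its two kernels differ by at most $CR^2\Delta\le C/R$. Consequently
\begin{equation}
|H_k(z)-(a-a')|\le CR^2|a'|\Delta .
\label{eq:tight}
\end{equation}
For all blocks in $J$, it follows that
\begin{equation}
|H_k(z)|\le CR^2m_k,\qquad z\in\mathbb{C}^n,\ \|z\|\le R .
\label{eq:amp}
\end{equation}

\subsection{Choosing a complex circle}

Put $s_k=\sigma_k^{-2}$ and $\xi_k=s_kc_k$. Let $x\in\mathbb{R}^n$, $r>0$ and $\tau=r^2-\|x\|^2$. For every real unit vector $\omega$,
\begin{equation}
g_k(x+ir\omega)=g_k(0)\,e^{2\xi_k\cdot x+s_k\tau}\,e^{2ir\eta_k\cdot\omega},\qquad \eta_k=\xi_k-s_kx .
\label{eq:circle}
\end{equation}
The modulus does not depend on $\omega$, whatever the width. We call
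\[
W_k=m_kg_k(0)e^{2\xi_k\cdot x+s_k\tau}
\]
the \emph{strength} of block $k$ and $\eta_k$ its \emph{frequency}. We want a strongest block whose frequency differs from those of its competitors. A generic choice of $x$ is not enough, because the strongest block changes with $x$. The next lemma uses the fact that $(x,\tau)$ has $n+1$ coordinates, while there are only $O(R^n)$ blocks. Set
\[
u=R^\varepsilon,\qquad L=R/u,\qquad\kappa=u^{4n+2}.
\]

\begin{lemma}
\label{lem:select}
There are $j\in J$, $\|x\|\le L$ and $r\in[L,2L]$, with $\tau>0$, such that:
\begin{enumerate}
\item[(a)] $W_k\le W_j$ for all $k\in J$;
\item[(b)] the set $I=\{k\in J:W_k>e^{-u}W_j\}$ has at most $Cu^{3n/2}$ elements;
\item[(c)] if $k\in I$ and $\|c_k-c_j\|\ge h/2$, then $\|\eta_k-\eta_j\|\ge\kappa/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\alpha=1/(C_0u)$ and $\beta=L^2/C_0$. The constant $C_0$ is chosen so that $\alpha\|\xi_k\|\le L/2$ and $2\beta s_k\le L^2/2$ for all $k\in J$. Consider the grid of points $(x^0,\tau^0)$ with
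\[
x^0\in u^{6n+3}\mathbb{Z}^n,\quad\|x^0\|\le L/2,\qquad
\tau^0\in Ru^2\,\mathbb{Z}\cap[L^2,3L^2/2].
\]
Since $6n^2+4n+4\le9n^2$, the number of grid points is at least
\[
C^{-1}\Bigl(\frac{R}{u^{6n+4}}\Bigr)^n\frac{R}{u^4}\ge C^{-1}R^{n+1/10}>|J| .
\]
At each grid point choose an index that maximizes
\[
\Phi_k=\log(m_kg_k(0))+2\xi_k\cdot x^0+s_k\tau^0+\alpha\|\xi_k\|^2+\beta s_k^2 .
\]
Two distinct grid points receive the same index $j$. Each $\Phi_k$ is affine in $(x^0,\tau^0)$, so $j$ is a maximizer on the whole segment $(x^0(t),\tau^0(t))$, $0\le t\le1$, that joins them. Define
\[
x(t)=x^0(t)+\alpha\xi_j,\qquad \tau(t)=\tau^0(t)+2\beta s_j .
\]
Then $\|x\|\le L$ and $L^2\le\tau\le2L^2$, so $r=(\tau+\|x\|^2)^{1/2}$ lies in $[L,2L]$. Expanding $\Phi_k\le\Phi_j$ gives, for every $t$,
\begin{equation}
\log(W_k/W_j)\le-\alpha\|\xi_k-\xi_j\|^2-\beta(s_k-s_j)^2 .
\label{eq:exposed}
\end{equation}
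This proves (a).

Let $I'$ be the set of $k$ for which the right side of \eqref{eq:exposed} is at least $-u$. It does not depend on $t$, and it always contains $I$. For $k\in I'$ we have $\|\xi_k-\xi_j\|\le Cu$ and $|s_k-s_j|\le Cu^{3/2}/R$. The identity
\[
s_k(c_k-c_j)=\xi_k-\xi_j-(s_k-s_j)c_j
\]
then gives $\|c_k-c_j\|\le Cu^{3/2}$. Thus $|I'|\le Cu^{3n/2}$, which proves (b).

It remains to choose $t$. Call $k\in I'$ \emph{resonant at $t$} if $\|c_k-c_j\|\ge h/2$ and $\|\eta_k-\eta_j\|<\kappa/L$. We have
\[
\eta_k-\eta_j=s_k(c_k-c_j)+(s_k-s_j)(c_j-x),
\]
and $\kappa/L=u^{4n+3}/R$ tends to zero. An index that is resonant at some $t$ therefore satisfies
\begin{equation}
|s_k-s_j|\ge1/(CR).
\label{eq:gap}
\end{equation}

Suppose first that $x(0)\ne x(1)$, so that $\|x(1)-x(0)\|\ge u^{6n+3}$. The vector $\eta_k-\eta_j$ is affine in $t$, with derivative $-(s_k-s_j)(x(1)-x(0))$. By \eqref{eq:gap}, each index is resonant on an interval of length at most $C(\kappa/L)R\,u^{-6n-3}=Cu^{-2n}$. The total length of these intervals is at most $Cu^{-n/2}<1$. Any $t$ outside them satisfies (c).

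Otherwise $x$ is constant and $|\tau(1)-\tau(0)|\ge Ru^2$. For a resonant index, $\log(W_k/W_j)$ is a nonpositive affine function on $[0,1]$. By \eqref{eq:gap}, its slope has modulus at least $u^2/C$. Its value at $t=1/2$ is thus at most $-u^2/(2C)\le-u$. At $t=1/2$ no resonant index belongs to $I$, and (c) holds.
\end{proof}

\subsection{Isolating the strongest block}

Let
\[
B=\max_{k\in J}m_kg_k(0),\qquad M=\sup\{|F(z)|:z\in\mathbb{C}^n,\ \|z\|\le4L\}.
\]

\begin{prop}
\label{prop:nocancel}
There is a constant $C_1$ such that $B\le e^{C_1RL}M$.
\end{prop}
\begin{proof}
Take $j,x,r,I$ from Lemma~\ref{lem:select}, and put $b=u^{-2n}$. For a fixed $\zeta\neq0$, a uniformly distributed unit vector $v$ satisfies $|\zeta\cdot v|<b\|\zeta\|$ with probability at most $Cb$. Since $Cb|I|<1$, there is a unit vector $v_2$ with
\[
|(\eta_k-\eta_j)\cdot v_2|\ge b\|\eta_k-\eta_j\|\qquad(k\in I).
\]
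Choose a unit vector $v_1\perp v_2$, and let $z(t)=x+ir\omega(t)$, with $\omega$ as in Lemma~\ref{lem:average}. Then $\|z(t)\|\le3L$ for real $t$, and $\|z(t)\|\le5L<R/2$ for $|\operatorname{Im}t|\le1$. For a scalar or vector function $G$, define
\[
\mathcal A(G)=\int\frac{G(z(t))}{g_j(z(t))}\,d\mu_\kappa(t).
\]

\emph{Step 1: the other blocks.} Let $k\in J$ be neither $j$ nor its neighbour. Let $A_k$ be entire and bounded by $CR^3m_k$ on $\|z\|\le R/2$. By \eqref{eq:circle},
\[
\mathcal A(A_kg_k)=\frac{W_km_j}{W_jm_k}\int A_k(z(t))\,e^{2ir(\eta_k-\eta_j)\cdot\omega(t)}d\mu_\kappa(t).
\]
If $k\notin I$, this has norm at most $CR^3e^{-u}m_j$. If $k\in I$, property (c) allows us to apply Lemma~\ref{lem:average} with $\zeta=2r(\eta_k-\eta_j)$. As $\kappa b^2=u^2$, the norm is then at most $CR^3\sqrt\kappa\,e^{-u^2/4}m_j$. Summing over these indices gives
\begin{equation}
\sum_k\|\mathcal A(A_kg_k)\|\le e^{-u/2}m_j .
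\label{eq:others}
\end{equation}
For real $t$ we have $|g_j(z(t))|=W_j/m_j$. Set
\[
Z=Mm_j/W_j+e^{-u/2}m_j .
\]
We shall prove that
\begin{equation}
m_j\le CR^5Z .
\label{eq:goal}
\end{equation}

\emph{Step 2: a single block without a neighbour in $J$.} Here $|\mathcal A(H_jg_j)|=m_j$ and $|\mathcal A(F)|\le Mm_j/W_j$. Using \eqref{eq:amp} and \eqref{eq:others} with $A_k=H_k$, we obtain $m_j\le Z$.

\emph{Step 3: a matched pair.} In the remaining cases, $j$ is a tight pair or has a neighbour in $J$. The terms of $F$ omitted in Step 1 then add up to $\pm(ag_j-a'g')$, where $g'$ is the kernel matched with $g_j$. Denote its parameters by $c',\sigma',s',\xi'$. The operator
\[
\nabla'G=g'\,\nabla(G/g')=\nabla G-2(\xi'-s'z)G
\]
annihilates $g'$. By \eqref{eq:amp} and Cauchy's estimate, it maps every other block to $A_kg_k$, with $A_k$ as in Step 1. Cauchy's estimate also gives $\|\nabla'F(z(t))\|\le CRM$ for real $t$. Hence
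\[
|a|\,\|\mathcal A(\nabla'g_j)\|\le CRZ .
\]
Now $\int\sin t\,d\mu_\kappa=0$, while $\chi_\kappa=\int\cos t\,d\mu_\kappa$ tends to one as $\kappa\to\infty$. Therefore
\[
\tfrac12\mathcal A(\nabla'g_j)=\xi_j-\xi'-(s_j-s')x-i(s_j-s')r\chi_\kappa v_1 ,\qquad \chi_\kappa\ge\tfrac12 .
\]
The imaginary part controls $L|s_j-s'|$. Since $\|x\|\le L$, the two parts together control $\|\xi_j-\xi'\|$. It follows that
\[
\|\mathcal A(\nabla'g_j)\|\ge C^{-1}\bigl(\|\xi_j-\xi'\|+|s_j-s'|\bigr)\ge\Delta/(CR),
\]
where the last step uses $c=\xi/s$ and $\|c_j\|\le CR$. Thus
\begin{equation}
|a|\Delta\le CR^2Z .
\label{eq:dipole}
\end{equation}

If $j$ is single, then $m_j=|a|$ and $\Delta>R^{-3}$, so \eqref{eq:goal} holds. If $j$ is tight, we apply $\mathcal A$ to $F$ itself. By \eqref{eq:tight} and \eqref{eq:others},
\[
|a-a'|\le Z+CR^2|a'|\Delta\le Z+CR^2|a|\Delta+CR^{-1}|a-a'| .
\]
We absorb the last term and use \eqref{eq:dipole}. This gives $m_j\le|a-a'|+|a|\Delta\le CR^4Z$, so \eqref{eq:goal} holds in every case.

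\emph{Step 4: conclusion.} Since $CR^5e^{-u/2}\le1/2$, inequality \eqref{eq:goal} implies $W_j\le CR^5M$. For each $k\in J$, the bounds $\tau>0$ and $|\xi_k\cdot x|\le CRL$ give
\[
m_kg_k(0)\le e^{CRL}W_k\le e^{CRL}W_j .
\]
The proposition follows.
\end{proof}

\subsection{Returning to the measurements}

\begin{theorem}
\label{thm:local}
For all $\phi,\phi'\in\mathcal F(\Theta)$, $y\in\mathbb{R}^n$ and $k\in J_y$,
\[
m_k\,g_k(y)\le\exp\bigl(CR^{2-\varepsilon}\log R\bigr)\,\langle F_y\rangle_y .
\]
\end{theorem}
\begin{proof}
Take $y=0$ and put $K=100\sqrt n$. By \eqref{eq:amp} and the bound $|g_k(z)|\le g_k(0)e^{CR\|z\|+C\|z\|^2}$, there is a constant $C_2$ such that $|F|\le Be^{C_2RL}$ on the complex ball of radius $KL\le R$.

Let $P$ be the Taylor polynomial of $F$ at the origin of degree $d=\lceil(C_1+C_2)RL\rceil$. Since $RL=R^{2-\varepsilon}$, we have $d<D/2$. Cauchy's estimate on complex lines through the origin gives
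\[
|F(z)-P(z)|\le2Be^{C_2RL}\bigl(\|z\|/(KL)\bigr)^d,\qquad\|z\|\le KL/2 .
\]
We use this on the dither, where $\|z\|\le\sqrt n\rho$, and on the ball $\|z\|\le4L$. Lemma~\ref{lem:dither} then yields
\[
M\le(2d+2)^{n/2}(9L/\rho)^d\langle F\rangle_0
+2Be^{C_2RL}\left[(2d+2)^{n/2}(0.09)^d+(0.04)^d\right].
\]
The bracket is at most $e^{-2d}$, so the last term is at most $\frac12Be^{-C_1RL}$. By Proposition~\ref{prop:nocancel},
\[
B\le2e^{C_1RL}(2d+2)^{n/2}(9L/\rho)^d\langle F\rangle_0 .
\]
Since $\log(9L/\rho)\le C\log R$, the theorem follows.
\end{proof}

\section{Mobile Sensor Network}
\label{sec:network}

\subsection{The sharp excitation level}

We say that a set $Y\subset\mathbb{R}^n$ \emph{covers $\Theta$ at range $R$} if, for every $(c,\sigma)\in\Theta$, some $y\in Y$ satisfies $\|c-y\|\le\sigma R$.

\begin{theorem}
\label{thm:level}
Let Assumptions 1 and 2 hold, and let $R\ge R_0(n,h,\sigma_-,\sigma_+)$.
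\begin{enumerate}
\item[(i)] Suppose that a finite set $Y$ covers $\Theta$ at range $R$, and that the survey $X$ contains a separate $R$-dither at each point of $Y$. Then
\[
\lambda(X)\ge\exp\bigl(-2R^2-R^{2-\gamma}\bigr).
\]
\item[(ii)] If a survey of total time $T$ stays at distance at least $\sigma R$ from $c$, for some $(c,\sigma)\in\Theta$, then $\lambda(X)\le Te^{-2R^2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) follows from \eqref{eq:single}. For (i), fix $\phi,\phi'$ and put $f=\phi-\phi'$.

We first bound the blocks outside $J_y$. Let $\varrho_k(y)=\|c_k-y\|/\sigma_+$, so that $\varrho_k(y)>3R$ for these blocks. For real $q$ with $\|q-y\|\le1$,
\[
|H_k(q)g_k(q)|\le Cm_ke^{-\varrho_k(y)^2/2}\le Ce^{-3R^2}m_ke^{-\varrho_k(y)^2/6}.
\]
For a single block this is immediate. For a tight pair, write the block as $(a-a')g_\theta+a'(g_\theta-g_{\theta'})$ and use the mean value theorem in $\theta$ together with $|a'|\Delta\le m_k$. The gradient in $\theta$ is at most $C\varrho_k^2\exp(-(\varrho_k-2/\sigma_+)^2)$ along the segment, which suffices. By separation, $\sum_ke^{-\varrho_k(y)^2/6}\le C$. The Cauchy--Schwarz inequality now gives
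\[
\langle f-F_y\rangle_y^2\le Ce^{-6R^2}\sum_km_k^2e^{-\varrho_k(y)^2/6}.
\]

For each block $j$, choose $y_j\in Y$ with $\|c_j-y_j\|\le\sigma_jR$. Then $j\in J_{y_j}$ and $g_j(y_j)\ge e^{-R^2}$. With $U=\exp(2R^2+CR^{2-\varepsilon}\log R)$, Theorem~\ref{thm:local} implies
\[
m_j^2\le U\Bigl(\langle f\rangle_{y_j}^2+e^{-6R^2}\sum_km_k^2e^{-\varrho_k(y_j)^2/6}\Bigr).
\]
A unit ball contains $y_j$ for at most $CR^n$ indices $j$. In particular, each $y$ is chosen at most $CR^n$ times, and $\sum_je^{-\varrho_k(y_j)^2/6}\le CR^n$ for every $k$. Summing over $j$, we obtain
\[
\sum_jm_j^2\le CR^nU\sum_{y\in Y}\langle f\rangle_y^2+CR^nUe^{-6R^2}\sum_km_k^2 .
\]
The last coefficient is below $1/2$, so that term can be absorbed. Also $\sum_y\langle f\rangle_y^2\le R\|f\|_X^2/(2\pi)$. The result now follows from \eqref{eq:sizes} and $\gamma<\varepsilon$.
\end{proof}

\begin{remark}
The bound in (i) does not depend on the number of kernels, the number of sensors or the size of the region. The separation $h$ may be much smaller than the widths. A set that covers $\Theta$ at a range below $R_0$ also covers it at range $R_0$, so a uniform positive level is obtained in that case too.
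\end{remark}

\subsection{The minimum survey time}

Let $T^*(R)$ be the infimum of the total times of surveys with $\lambda(X)\ge e^{-2R^2}$. Let $\Pi(R)$ be the infimum of the total lengths of $N$ curves whose union covers $\Theta$ at range $R$. This is a travelling salesman problem with neighbourhoods \cite{arkin}: the curves must meet the ball of radius $\sigma R$ about $c$ for every $(c,\sigma)\in\Theta$. The function $\Pi$ is finite and nonincreasing. We first show that a small relative change of range has a small effect on it.

\begin{lemma}
\label{lem:stretch}
$\Pi(R-R^{1-\gamma})\le\Pi(R)+CR^{-\gamma/5}\bigl(\Pi(R)+NR\bigr)$.
\end{lemma}
\begin{proof}
Put $\ell=R^{1-\gamma/2}$ and $\chi=R^{-\gamma/5}$. Take $N$ curves of total length $\Lambda$ that cover $\Theta$ at range $R$. Cut them into at most $\Lambda/\ell+N$ pieces of length at most $\ell$. Replace a piece that starts at $y$ by the following route:
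\begin{enumerate}
\item go out and back from $y$ by the distance $\chi\ell$ in each of the $2n$ coordinate directions;
\item follow the image of the piece under the dilation $q\mapsto y+(1+\chi)(q-y)$;
\item go straight to the original endpoint of the piece.
\end{enumerate}
The total added length is at most $(4n+2)\chi(\Lambda+N\ell)$. It remains to check that the new curves cover $\Theta$ at range $R-R^{1-\gamma}$.

Let $(c,\sigma)\in\Theta$. Choose a point $q$ of an original piece with $\|c-q\|\le\sigma R$, and let $y$ be the start of that piece. If $\|c-y\|\le\sigma R/2$, the point $y$ suffices. Otherwise put $w=(c-y)/\|c-y\|$. The new route contains a point $q'$ with
\[
\|q'-y\|\le2\ell,\qquad w\cdot(q'-q)\ge\chi^2\ell/(2\sqrt n).
\]
Indeed, if $w\cdot(q-y)\ge\chi\ell/(2\sqrt n)$, take the dilated image of $q$. If not, take the tip of a coordinate excursion with $w\cdot(q'-y)\ge\chi\ell/\sqrt n$.

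The component of $c-q'$ along $w$ is at least $\sigma R/4$, and its orthogonal component has norm at most $2\ell$. Since $w\cdot(c-q)\le\sigma R$,
\[
\|c-q'\|\le w\cdot(c-q')+\frac{C\ell^2}R
\le\sigma R-\frac{R^{1-9\gamma/10}}{2\sqrt n}+CR^{1-\gamma}
\le\sigma(R-R^{1-\gamma}).
\]
Letting $\Lambda$ decrease to $\Pi(R)$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:time}
Let Assumptions 1 and 2 hold, and let $R\ge R_0$. Then
\[
|T^*(R)-\Pi(R)|\le CR^{-\gamma/5}\bigl(\Pi(R)+NR\bigr).
\]
The constants $C$ and $R_0$ do not depend on $\Theta$ or $N$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $R_1=R-R^{1-\gamma}$ and $R_2=R-\frac12R^{1-\gamma}$. Take curves of total length $\Lambda$ that cover $\Theta$ at range $R_1$, and mark points on them at unit spacing in arc length. There are at most $\Lambda+N$ marked points, and they cover $\Theta$ at range $R_2$.

Let the sensors follow the curves at unit speed and perform an $R_2$-dither at every marked point. Each dither takes time at most $C/R$, including the moves to and from its starting point. Since $2R_2^2+R_2^{2-\gamma}\le2R^2$, Theorem~\ref{thm:level} gives $\lambda\ge e^{-2R^2}$. Hence
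\[
T^*(R)\le(1+C/R)\,\Pi(R_1)+CN/R,
\]
and Lemma~\ref{lem:stretch} gives the upper bound.

\emph{Lower bound.} A sensor could try to compensate for distance by measuring for longer. We show that this saves almost nothing. Let $X$ have total time $T$ and $\lambda(X)\ge e^{-2R^2}$, and let $\mathcal P$ be the union of its paths. Call $(c,\sigma)\in\Theta$ \emph{remote} if $\operatorname{dist}(c,\mathcal P)>\sigma(R+1)$. Choose a maximal family of remote parameters $\theta_j$ whose centres are at least one unit apart. Add a shortest out-and-back detour from $\mathcal P$ to each $c_j$. Every remote centre is within one unit of some $c_j$, so the resulting $N$ curves cover $\Theta$ at range $R+1$.

By \eqref{eq:single}, $1\le e^{2R^2}\|g_{\theta_j}\|_X^2$. Therefore
\[
\sum_j\operatorname{dist}(c_j,\mathcal P)\le e^{2R^2}\,T\sup_{q\in\mathcal P}\sum_j\|q-c_j\|\,g_{\theta_j}(q)^2 .
\]
Group the indices according to $R+k<\|q-c_j\|/\sigma_j\le R+k+1$, with $k\ge1$. The inner sum is at most
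\[
C\sum_{k\ge1}(R+k+1)^{n+1}e^{-2(R+k)^2}\le e^{-2R^2-R}.
\]
Thus $\Pi(R+1)\le(1+2e^{-R})\,T^*(R)$. By monotonicity and Lemma~\ref{lem:stretch} applied at $R+1$,
\[
\Pi(R)\le\Pi(R+1)+CR^{-\gamma/5}\bigl(\Pi(R)+NR\bigr).
\]
These two inequalities give the lower bound.
\end{proof}

\subsection{Straight legs are not enough}

The dithers add a negligible amount of time, but they cannot simply be omitted. The next result applies, for example, to lawnmower patterns with long legs.

\begin{prop}
\label{prop:straight}
Let $\Theta$ consist of $p\le e^{R^2}$ parameters with $h$-separated centres. Suppose that each trajectory consists of one or more straight legs, each of length at least $R$. If $\lambda(X)\ge e^{-2R^2}$, then
\[
T\ge\frac{p}{(8\sigma_-^{-2}+4)R}.
\]
\end{prop}
\begin{proof}
Let $d=\lceil(8\sigma_-^{-2}+3)R^2\rceil$, and suppose that $T<pR/d$. Cut the legs into at most $T/R$ pieces with lengths in $[R,2R]$. For a piece with midpoint $y$ and unit direction $v$, require that $\psi(t)=\sum_ja_jg_{\theta_j}(y+tv)$ vanish to order $d$ at $t=0$. These are fewer than $p$ linear conditions in all, so some unit vector $a$ satisfies them.

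For complex $t$ we have $|\psi(t)|\le\sqrt p\exp(|t|^2/\sigma_-^2)$. The Schwarz lemma on the disc of radius $eR$ gives
\[
|\psi(t)|\le\sqrt p\,e^{8R^2/\sigma_-^2-d}\le\sqrt p\,e^{-3R^2},\qquad|t|\le R .
\]
Since $T<p$, we obtain $\lambda(X)\le p^2e^{-6R^2}<e^{-2R^2}$, a contradiction. Hence $T\ge pR/d$, which implies the claim.
\end{proof}

\begin{remark}
Take $N=1$, unit widths and the centres $h\mathbb{Z}^n\cap[0,R^2]^n$. Parallel tracks at a spacing proportional to $R$ give $\Pi(R)\le C_nR^{n+1}$, where $C_n$ depends only on $n$. By Theorem~\ref{thm:time} and Proposition~\ref{prop:straight}, surveys with legs of length at least $R$ are slower than the optimum by a factor of at least $h^{-n}R^{n-2}/C_n'$ for large $R$. In the plane this factor is arbitrarily large for small $h$. For $n\ge3$ it tends to infinity with $R$.
\end{remark}

\section{Known and Unknown Centres}
\label{sec:centres}

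\subsection{Known centres and widths}

Let $\Theta=\{\theta_1,\dots,\theta_p\}$ have $h$-separated centres, and put $\mathcal K=(g_{\theta_1},\dots,g_{\theta_p})^\top$. Matched kernels are then identical, so $E(\phi,\phi')=\|a-a'\|$ and
\[
\lambda(X)=\lambda_{\min}(S),\qquad S=\sum_{i=1}^N\int_0^{T_i}\mathcal K(x_i(t))\mathcal K(x_i(t))^\top dt .
\]
This is the matrix whose positive definiteness is used in \cite{source}. Consider the adaptation law of that paper with noiseless measurements and with the integrators pooled and frozen after the survey:
\[
\dot{\hat a}=-\Gamma(S\hat a-b),\qquad b=\sum_i\int_0^{T_i}\mathcal K(x_i(t))\phi(x_i(t))\,dt,
\]
where $\Gamma$ is symmetric and positive definite.

\begin{corr}
Under the hypotheses of Theorem~\ref{thm:level}(i), $\hat a$ converges to $a$ exponentially, with rate at least $\lambda_{\min}(\Gamma)\exp(-2R^2-R^{2-\gamma})$.
\end{corr}
\begin{proof}
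We have $b=Sa$. With $\tilde a=\hat a-a$ and $V=\frac12\tilde a^\top\Gamma^{-1}\tilde a$, it follows that $\dot V=-\tilde a^\top S\tilde a\le-2\lambda(X)\lambda_{\min}(\Gamma)V$.
\end{proof}

No centre has to be visited, and the widths need not be equal.

\subsection{Unknown centres, widths and number of kernels}

For a general $\Theta$, suppose that the measurement errors have total $L^2$ norm at most $\nu$ over the survey. Call $\hat\phi\in\mathcal F(\Theta)$ \emph{consistent} if it fits the measurements to within $\nu$ in the same norm. The true field is consistent.

\begin{corr}
\label{cor:unknown}
Under the hypotheses of Theorem~\ref{thm:level}(i), every consistent field satisfies
\[
E(\phi,\hat\phi)\le E_0:=2\nu\exp\bigl(R^2+\tfrac12R^{2-\gamma}\bigr).
\]
Suppose also that all weights of $\phi$ and $\hat\phi$ have modulus at least $a_{\min}>E_0$. Then the two fields have the same number of kernels, and after relabelling,
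\[
\sum_j\Bigl(|a_j-\hat a_j|+a_{\min}\bigl(\|c_j-\hat c_j\|+|\sigma_j-\hat\sigma_j|\bigr)\Bigr)^2\le E_0^2 .
\]
\end{corr}
\begin{proof}
The triangle inequality gives $\|\phi-\hat\phi\|_X\le2\nu$, and Theorem~\ref{thm:level} gives the first bound. An unmatched term would contribute at least $a_{\min}$ to $E$. Hence the matching is a bijection, and the second bound follows from \eqref{eq:pair}.
\end{proof}

\begin{remark}
In the situation of Theorem~\ref{thm:level}(ii), a lone kernel of weight $\nu e^{R^2}/\sqrt T$ and the zero field can produce the same measurements. No estimator can therefore improve the leading exponent in Corollary~\ref{cor:unknown} when $T\le e^{o(R^2)}$. Centres known to accuracy $\epsilon_c$, as in \cite[Section V]{source}, correspond to a set $\Theta$ made of balls of radius $\epsilon_c$. The corollary has no error term proportional to $\epsilon_c$, and recovery is exact when $\nu=0$.
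\end{remark}

When nothing is known about the positions of the centres in a planar square, the optimal time is explicit.

\begin{corr}
Let $n=2$ and $\Theta=\mathcal Q\times[\sigma_-,\sigma_+]$, where $\mathcal Q$ is a square of area $|\mathcal Q|$. Fix $N,h,\sigma_\pm$. As $\lambda_0\to0$ with $|\mathcal Q|/\log(1/\lambda_0)\to\infty$, the least total time needed for $\lambda(X)\ge\lambda_0$ is
\[
(1+o(1))\,\frac{|\mathcal Q|}{\sigma_-\sqrt{2\log(1/\lambda_0)}} .
\]
\end{corr}
\begin{proof}
Write $\lambda_0=e^{-2R^2}$ and $r=\sigma_-R$. Curves cover $\Theta$ at range $R$ exactly when their $r$-neighbourhood contains $\mathcal Q$. The $r$-neighbourhood of a curve of length $\Lambda$ has area at most $2r\Lambda+\pi r^2$. For polygons this follows by adding one segment at a time, and the general case follows by approximation. Thus $\Pi(R)\ge(|\mathcal Q|-N\pi r^2)/(2r)$. Parallel tracks at spacing $2r$ give $\Pi(R)\le|\mathcal Q|/(2r)+O(|\mathcal Q|^{1/2})$. Since $|\mathcal Q|/R^2\to\infty$, Theorem~\ref{thm:time} yields $T^*(R)=(1+o(1))|\mathcal Q|/(2\sigma_-R)$.
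\end{proof}

The leading term depends on neither the separation $h$ nor the number of kernels.

\section{Conclusion}
\label{sec:conclusion}

For isotropic Gaussian fields with separated centres and widths between fixed positive bounds, the best excitation level is governed, to leading exponential order, by the distance to the farthest admissible centre. A small dither attains this level even when the centres, widths and number of kernels are unknown. Planning a survey of minimum time then reduces asymptotically to a geometric covering problem.

The results are asymptotic. The threshold $R_0$ is not computed, the remainder $R^{2-\gamma}$ is not claimed to be optimal, and position errors are not modelled. For unknown centres we prove that every consistent fit is accurate, but we do not give an efficient algorithm for finding one. Kernels with arbitrary covariance matrices remain open, since they need not have constant modulus on the circles used here.

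\end{document}
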